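# On the slowest rate of convergence of multilinear principal component analysis with underspecified dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Multilinear principal component analysis compresses a random matrix onto a column subspace and a row subspace. The estimated subspaces have been asserted to be root-$n$ asymptotically normal whenever the fitted dimensions do not exceed the Kronecker dimension. We show that this can fail when both fitted dimensions are smaller, even for Gaussian data with a unique population solution and simple eigenvalues, and we determine how slow convergence can be. For Gaussian data of fixed dimension with a unique solution, the rate is $n^{-1/(2\kappa-2)}$, where $\kappa$ measures the flatness of the explained variance at its maximum. If the signal covariance is nonsingular, no estimator has a better local minimax rate. For Kronecker dimension $(d,d)$ with $d\geqslant8$ and fitted dimension $(k,k)$ with $k<d$, the largest possible $\log\kappa$ is of exact order $k(d-k)$, the order of the number of free parameters. For unequal fitted dimensions we determine its order to within a factor $\log d$, and show that this factor can occur. When $\kappa>2$, the normal approximation to the explained proportion of variance also converges no faster than the slow rate.

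*Some key words*: Asymptotic theory; Kronecker envelope; Łojasiewicz exponent; Minimax lower bound; Principal component analysis; Tensor.

## 1. INTRODUCTION

In conventional principal component analysis, uniqueness of the target guarantees regular asymptotics. A leading eigenspace is unique exactly when there is an eigenvalue gap, and for Gaussian data the gap gives a root-$n$ normal limit (Anderson, 1963). It does not matter whether the retained components exhaust the signal.

Multilinear principal component analysis is the corresponding method for matrix observations (De Lathauwer et al., 2000; Ye, 2005). Hung et al. (2012) gave it a statistical model, in which the signal occupies a Kronecker envelope of dimension $(p_0,q_0)$. Their Theorem 2(b) and Corollary 1 assert root-$n$ normality of the estimated components and subspaces at every fitted dimension with $\tilde p\leqslant p_0$ and $\tilde q\leqslant q_0$. Strict inequalities are of practical interest, because their rule for selecting dimensions retains only a chosen proportion of the variance. Later limit theory, such as that of Chen & Fan (2023) and Ouyang & Yuan (2023), assumes a factor model or a spiked model with orthogonal rank-one components.

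The proof of Hung et al. (2012) uses the delta method, but the derivative of the solution is computed only at $(p_0,q_0)$. We show that it need not exist at smaller dimensions. A $2\times2$ example has rate $n^{-1/6}$. Our main result is that, in the worst case, the exponent of the rate is exponentially small in the number of free parameters. For Gaussian models with Kronecker dimension $(d,d)$, $d\geqslant 8$, fitted dimension $(k,k)$, $k<d$, and a unique solution, the slowest rate is $n^{-1/(2\kappa^*-2)}$ with

$$2^{k(d-k)/84}\leqslant\kappa^*\leqslant2^{12k(d-k)}.$$

The models that give the lower bound have simple eigenvalues in the stationary equations. We also give a necessary and sufficient condition for the root-$n$ rate. It holds at $(p_0,q_0)$, so the efficiency comparison of Hung et al. (2012) is unaffected.

Slow rates caused by a degenerate optimum are known for Fréchet means on spheres (Eltzner & Huckemann, 2019). In tensor computation, Uschmajew (2015) related the convergence of rank-one iterations to an unknown Łojasiewicz exponent, Hu & Li (2018) gave an explicit bound on the resulting rate, and Espig & Khachatryan (2015) gave examples of sublinear convergence. For general polynomials, Gwoździewicz (1999) bounded the order of an isolated zero, and the chain $x_{m+1}=x_m^\nu$ shows that exponential orders occur (Kollár, 1999, Example 1). We know of no earlier exponential lower bound for the multilinear criterion.

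The difficulty is that this criterion is only bilinear in two projection matrices, whose entries are related through inner products of whole rows. Using a separate row for each link of the chain gives only $O(d)$ links. We obtain order $k(d-k)$ links by placing many in one matrix product. The index pattern is adapted from the degeneration of matrix multiplication due to Strassen (1987), and is related to its extension to longer products by Vrana & Christandl (2017).

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product on vectors, matrices and pairs of matrices, and $\mathcal G(k,d)$ for the set of $d\times d$ orthogonal projection matrices of rank $k$. A function of two symmetric matrices is bi-affine if it is affine in each. Positive constants $c$ and $C$ may change from line to line. They may depend on the model and its dimensions, but not on $n$. All proofs are in the Appendix.

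## 2. MULTILINEAR PRINCIPAL COMPONENT ANALYSIS WITH UNDERSPECIFIED DIMENSIONS

### 2·1. *Statistical model*

Throughout, $X_1,\ldots,X_n$ are independent copies of a $p\times q$ matrix following the Gaussian case of the model of Hung et al. (2012),

$$X=\mu+A_0UB_0^{\mathrm T}+\varepsilon,\qquad \mathrm{vec}(U)\sim N(0,T),\qquad \mathrm{vec}(\varepsilon)\sim N(0,\sigma^2I).\tag{1}$$

Here $A_0$ and $B_0$ have $p_0$ and $q_0$ orthonormal columns, $U$ and $\varepsilon$ are independent, and $\sigma^2>0$. Let $\Sigma$ and $S_n$ be the population and sample covariance matrices of $\mathrm{vec}(X)$.

Fix $1\leqslant\tilde p\leqslant p_0$ and $1\leqslant\tilde q\leqslant q_0$, with $(\tilde p,\tilde q)\neq(p,q)$. The variance explained by $\theta=(P,Q)$ in $\Theta=\mathcal G(\tilde p,p)\times\mathcal G(\tilde q,q)$ is

$$f(\theta)=\mathrm{tr}\{\Sigma(Q\otimes P)\}.$$

Replacing $\Sigma$ by $S_n$ defines $f_n$, and the estimator $\hat\theta$ is any measurable global maximizer of $f_n$. We use two conditions.

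*Condition* 1. Each of $E(UU^{\mathrm T})$ and $E(U^{\mathrm T}U)$ is positive definite with no repeated eigenvalue.

*Condition* 2. The function $f$ has exactly one maximizer $\theta_0=(P_0,Q_0)$ on $\Theta$.

The first is the standing condition of Hung et al. (2012). The second makes the target well defined. Taking partial traces shows that $\|Q\otimes P-Q_0\otimes P_0\|$ lies between two constant multiples of $\|\theta-\theta_0\|$, so all rates below also apply to the Kronecker projection.

### 2·2. *The growth exponent*

Let $\Delta(\theta)=f(\theta_0)-f(\theta)$. Under Condition 2, the function

$$\omega(t)=\min\{\Delta(\theta):\theta\in\Theta,\ \|\theta-\theta_0\|=t\}$$

is positive and semialgebraic for small $t>0$. It therefore has a Puiseux expansion at zero (Bochnak et al., 1998).

DEFINITION 1. *The growth exponent is the rational number $\kappa$ for which $\omega(t)/t^\kappa$ has a finite positive limit as $t\downarrow0$.*

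Smoothness gives $\kappa\geqslant2$. By compactness, $\kappa$ is also the smallest number for which $\Delta(\theta)\geqslant c\|\theta-\theta_0\|^\kappa$ on $\Theta$. We use the same definition for any nonnegative bi-affine function with a unique zero on a product of two sets of projections.

Let $\Theta_0\subseteq\Theta$ consist of the pairs whose ranges lie in $\mathrm{span}(A_0)$ and $\mathrm{span}(B_0)$. We identify it with $\mathcal G(\tilde p,p_0)\times\mathcal G(\tilde q,q_0)$.

PROPOSITION 1. *Assume model* (1) *with $\tilde p<p_0$ and $\tilde q<q_0$. Condition* 2 *holds if and only if $f$ has a unique maximizer on $\Theta_0$. In that case $\theta_0\in\Theta_0$, and the growth exponents on $\Theta$ and $\Theta_0$ coincide.*

Thus $\kappa$ depends on $T$ but not on $p$, $q$ or $\sigma^2$.

Write $X^c=X-\mu$. Let $(\lambda_i,a_i)$ and $(\xi_j,b_j)$ be the orthonormal eigenpairs, in decreasing order, of the stationary matrices $E(X^cQ_0X^{c\mathrm T})$ and $E(X^{c\mathrm T}P_0X^c)$. Condition 2 forces $\lambda_{\tilde p}>\lambda_{\tilde p+1}$ and $\xi_{\tilde q}>\xi_{\tilde q+1}$ whenever these are defined, since a tie would give a second maximizer. Put $W_{ij}=a_i^{\mathrm T}X^cb_j$, and let $\gamma$ be the largest singular value of the matrix with entries

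$$\Gamma_{(u,i),(v,j)}=\frac{E(W_{uv}W_{ij}+W_{uj}W_{iv})}{\{(\lambda_i-\lambda_u)(\xi_j-\xi_v)\}^{1/2}}\qquad(i\leqslant\tilde p<u,\ j\leqslant\tilde q<v).$$

Set $\gamma=0$ if this matrix is empty.

PROPOSITION 2. *Assume model* (1) *and Condition* 2. *Then $\gamma\leqslant1$, and the following hold.*

(a) *If $\gamma<1$, then $\kappa=2$ and $n^{1/2}(\hat\theta-\theta_0)$ is asymptotically normal.*

(b) *If $\gamma=1$, then $\kappa\geqslant4$.*

(c) *If $\tilde p=p_0$ or $\tilde q=q_0$, then $\gamma=0$.*

The eigenvalue gaps control the rotation of one subspace while the other is held fixed. The number $\gamma$ measures how much of the resulting loss a simultaneous rotation can recover.

### 2·3. *A two-by-two example*

Let $p=q=p_0=q_0=2$, $A_0=B_0=I$ and $\tilde p=\tilde q=1$. For independent standard normal variables $Z_1,\ldots,Z_4$, take

$$U=\begin{pmatrix}Z_1+Z_2&Z_3\\Z_4&Z_2\end{pmatrix}.$$

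Then $T$ is nonsingular and $E(UU^{\mathrm T})=E(U^{\mathrm T}U)=\mathrm{diag}(3,2)$. If $P$ and $Q$ project onto the lines at angles $\alpha,\beta\in(-\pi/2,\pi/2]$, then

$$f=2+\sigma^2-\sin^2(\alpha-\beta)-\sin^2\alpha\,\sin^2\beta.\tag{2}$$

The only maximizer is $\alpha=\beta=0$, and both stationary matrices equal $\mathrm{diag}(2,1)+\sigma^2I$. Conditions 1 and 2 hold and all eigenvalues are simple, yet $\kappa=4$.

PROPOSITION 3. *In this example, $n^{1/6}(\hat\alpha,\hat\beta)$ converges in distribution to $(V^{1/3},V^{1/3})$, where $V$ is normal with mean zero and variance $(1+\sigma^2)(2+\sigma^2)/2$.*

Hence Theorem 2(b) of Hung et al. (2012), and the assertion about projections in their Corollary 1, do not hold under the stated assumptions.

## 3. RATES OF CONVERGENCE

### 3·1. *The rate for a given model*

The growth exponent determines the statistical behaviour, by standard arguments for M-estimators and two-point testing (van der Vaart, 1998; Tsybakov, 2009). Define

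$$r_n=n^{-1/(2\kappa-2)},\qquad \rho=f(\theta_0)/\mathrm{tr}(\Sigma),\qquad\hat\rho=f_n(\hat\theta)/\mathrm{tr}(S_n),$$

and $\sigma_\rho^2=2\,\mathrm{tr}[\{(Q_0\otimes P_0-\rho I)\Sigma\}^2]/\{\mathrm{tr}(\Sigma)\}^2$, which is positive.

THEOREM 1. *Assume model* (1) *and Condition* 2, *with $\tilde p<p_0$ and $\tilde q<q_0$. There is a $c>0$ for which the following hold.*

(a) *We have $\|\hat\theta-\theta_0\|=O_p(r_n)$, and $\mathrm{pr}(\|\hat\theta-\theta_0\|\geqslant cr_n)\geqslant1/3$ for all large $n$.*

(b) *Suppose that $T$ is nonsingular. For all large $n$ there is a model that differs only in having $T_n=T+O(n^{-1/2})$ in place of $T$, satisfies Conditions* 1 *and* 2, *and has growth exponent* 2, *with the following property. Every estimator has error at least $cr_n$ with probability at least $1/3$ under one of the two models.*

(c) *The statistic $R_n=n^{1/2}(\hat\rho-\rho)/\sigma_\rho$ converges in distribution to a standard normal variable $Z$. If $\kappa>2$, then for all large $n$,*

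$$\sup_x\{\mathrm{pr}(R_n>x)-\mathrm{pr}(Z>x)\}\geqslant cr_n.$$

Part (b) applies even when the envelope, the mean and the noise variance are known. By part (c), the normal limit behind the adequacy test of Hung et al. (2012) remains correct, but is approached slowly. This part concerns standardization by the true $\sigma_\rho$.

### 3·2. *Models with a large growth exponent*

For $\tilde p<p_0$, put

$$k_A=\min(\tilde p,p_0-\tilde p),\qquad l_A=p_0-k_A,\qquad D_A=k_Al_A,$$

and define $k_B$, $l_B$ and $D_B$ in the same way for $\tilde q<q_0$. Then $D_A$ and $D_B$ count the free parameters of the two subspaces within the envelope.

THEOREM 2. *Fix $\tilde p<p_0\leqslant p$, $\tilde q<q_0\leqslant q$ and $\sigma^2>0$, and let $a,h\geqslant1$ and $\nu\geqslant2$ be integers. In each case below there is a model* (1) *with nonsingular $T$ that satisfies Conditions* 1 *and* 2 *and has the stated properties.*

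(a) *If $\min(k_A,k_B)\geqslant2a-1$ and $\min(l_A,l_B)\geqslant2a(h+1)$, then $\kappa=4\times2^{ha^2}$. Moreover, $\lambda_1,\ldots,\lambda_{p_0}$ and $\xi_1,\ldots,\xi_{q_0}$ are simple eigenvalues.*

(b) *If $k_A\geqslant a+1$, $l_A\geqslant a^2+\nu^2a$ and $l_B\geqslant a^2+2$, then $\kappa\geqslant4\nu^{a^2}$.*

Both constructions use the following system of equations. Take $N=ha^2$ variables $x_{uij}$, with $1\leqslant u\leqslant h$ and $1\leqslant i,j\leqslant a$. Number the triples $m=1,\ldots,N$ so that, for each $u$, the difference $j-i$ is nondecreasing in $m$. Set $x_{N+1}=0$. For $t=0,\ldots,\nu$, let

$$\phi_t(i,j)=(\nu-t)i+tj,\qquad\mathcal I_t=\{\phi_t(i,j):1\leqslant i,j\leqslant a\}.$$

Thus $|\mathcal I_0|=|\mathcal I_\nu|=a$ and $|\mathcal I_t|\leqslant\nu a$.

For $t\geqslant1$, let $Y_{ut}(x)$ be the $\mathcal I_{t-1}\times\mathcal I_t$ matrix with $x_{uij}$ in position $(\phi_{t-1}(i,j),\phi_t(i,j))$ and zeros elsewhere. These positions are distinct, because a position determines $j-i$ and then $i$. For $m=(u,i,j)$, let $\pi_m(x)$ be the $(\nu i,\nu j)$ entry of $Y_{u1}(x)\cdots Y_{u\nu}(x)$. The equations $\pi_m(x)=x_{m+1}$ behave like the chain $x_m^\nu=x_{m+1}$, in the following sense.

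LEMMA 1. (a) *For $x$ in a bounded set and $0\leqslant\tau\leqslant1$,*

$$\|x\|^{\nu^N}\leqslant C\max_{m\leqslant N}|\pi_m(x)-\tau x_{m+1}|.$$

(b) *For all small $s>0$ and all $1/2\leqslant\tau\leqslant1$, there is an $x$ such that $x_1=s$, $\|x\|\leqslant Cs$, $\pi_m(x)=\tau x_{m+1}$ for $m<N$, and $|\pi_N(x)|\leqslant Cs^{\nu^N}$.*

The next lemma turns a bi-affine function into a statistical model.

LEMMA 2. *Let $g$ be bi-affine, and nonnegative on $\mathcal G(k,d)\times\mathcal G(k',d')$ with a unique zero and growth exponent $\kappa$. Suppose that $k\leqslant k_A$, $d-k<l_A$, $k'\leqslant k_B$ and $d'-k'<l_B$. Then some model* (1) *with nonsingular $T$ satisfies Conditions* 1 *and* 2 *and has growth exponent $\kappa$. If each partial gradient of $g$ at its zero has simple eigenvalues, then $\lambda_1,\ldots,\lambda_{p_0}$ and $\xi_1,\ldots,\xi_{q_0}$ can be made simple.*

### 3·3. *The worst case*

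THEOREM 3. *Assume model* (1) *and Condition* 2, *with $\tilde p<p_0$ and $\tilde q<q_0$. Then*

$$\kappa\leqslant\min\{49^{D_A+D_B},\ (4p_0)^{2D_B+k_A},\ (4q_0)^{2D_A+k_B}\}.$$

Let $\kappa^*$ be the supremum of $\kappa$ over all models (1) of the given dimensions that satisfy Conditions 1 and 2. Write $D_-=\min(D_A,D_B)$ and $D_+=\max(D_A,D_B)$.

COROLLARY 1. *Let $p_0=q_0=d\geqslant8$ and $1\leqslant\tilde p,\tilde q<d$. Then*

$$D_-/84\leqslant\log_2\kappa^*\leqslant\min\{12D_+,\ 3D_-\log_2(4d)\}.$$

*If $\tilde p=\tilde q=k$, then $\log\kappa^*$ lies between two absolute positive multiples of $k(d-k)$. If $d\geqslant64$, $\tilde q=1$ and $d^{1/2}\leqslant\tilde p\leqslant d-d^{1/2}$, then it lies between two absolute positive multiples of $d\log d$.*

In the last case $D_-=d-1$, so the logarithm in the upper bound cannot be removed in general. We have not determined the exact order of $\log\kappa^*$ for every unbalanced pair $(\tilde p,\tilde q)$.

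## 4. THE DIMENSIONS OF THE OLIVETTI FACES

Hung et al. (2012) analysed $64\times64$ images and selected $(\tilde p,\tilde q)=(24,24)$ as explaining more than 95% of the variance. With $p_0=q_0=64$, Theorem 2(a) applies with $a=10$ and $h=1$. It gives a Gaussian model of these dimensions, with a unique solution and simple eigenvalues, for which

$$\kappa=2^{102},\qquad r_n=n^{-1/(2^{103}-2)}.$$

This is a statement about the assumptions, and not about the face data. The slow models are exceptional, and the proof of Theorem 1(b) shows that almost every small linear perturbation restores $\kappa=2$. They nevertheless pass both natural checks, uniqueness of the solution and separation of the eigenvalues. By Proposition 2 and Theorem 1, the further assumption needed for root-$n$ inference on the subspaces is exactly $\gamma<1$.

## APPENDIX

### *Technical details*

*Proof of Proposition* 1. Let $f_U(P,Q)=E\,\mathrm{tr}(PUQU^{\mathrm T})$. This function is bilinear, and is nonnegative on pairs of positive semidefinite matrices. For $\theta\in\Theta$, put $P'=A_0^{\mathrm T}PA_0$ and $Q'=B_0^{\mathrm T}QB_0$, so that $f(\theta)=f_U(P',Q')+\tilde p\tilde q\sigma^2$.

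Choose $\theta_1=(P_1,Q_1)\in\Theta_0$ whose ranges contain those of $P'$ and $Q'$. Then $P_1-P'$ and $Q_1-Q'$ are positive semidefinite, and

$$f(\theta_1)-f(\theta)\geqslant\max\{f_U(P_1-P',Q_1),\ f_U(P_1,Q_1-Q')\}\geqslant0.\tag{A1}$$

A unique maximizer on $\Theta$ therefore lies in $\Theta_0$.

Conversely, let $\theta_0$ be the unique maximizer on $\Theta_0$. The $\tilde p$th eigenvalue of $E(UQ_0U^{\mathrm T})$ exceeds the next one, so it is positive. For $\theta_1$ near $\theta_0$, the quadratic form of $E(UQ_1U^{\mathrm T})$ is thus at least $c$ on unit vectors in the range of $P_1$. Hence

$$f_U(P_1-P',Q_1)\geqslant c\,\mathrm{tr}(P_1-P')=\tfrac12c\|P-A_0P_1A_0^{\mathrm T}\|^2,$$

and similarly for $Q$. For $\theta_1$ away from $\theta_0$ we have $\Delta(\theta_1)\geqslant c$. In both cases (A1) gives

$$\Delta(\theta)\geqslant\tfrac12\Delta(\theta_1)+c\|\theta-\theta_1\|^2.$$

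Since growth exponents are at least 2, a growth bound on $\Theta_0$ extends to $\Theta$ with the same exponent. The converse follows by restriction. □

*Proof of Proposition* 2. Near $\theta_0$, let $P$ project onto the span of the vectors $a_i+\sum_{u>\tilde p}(\lambda_i-\lambda_u)^{-1/2}x_{ui}a_u$, $i\leqslant\tilde p$. Parameterize $Q$ by $y_{vj}$ in the same way. Bilinearity gives

$$-\Delta=f(P-P_0,Q_0)+f(P_0,Q-Q_0)+f(P-P_0,Q-Q_0).$$

To second order, the three terms are $-\|x\|^2$, $-\|y\|^2$ and $2x^{\mathrm T}\Gamma y$. Since $\Delta\geqslant0$, we have $\gamma\leqslant1$.

If $\gamma<1$, the Hessian is nonsingular and $\kappa=2$. By the implicit function theorem, the critical point near $\theta_0$ is unique and depends smoothly on the covariance matrix. Condition 2 and uniform convergence make $\hat\theta$ consistent, so the delta method proves (a).

If $\gamma=1$, restrict $\Delta$ to a line in the kernel of the Hessian. The cubic term vanishes by nonnegativity, so $\Delta=O(t^4)$ on that line. This proves (b).

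If $\tilde p=p_0$, the eigenvalue gap shows that $a_1,\ldots,a_{\tilde p}$ span the range of $A_0$. For $u>\tilde p$, each entry of row $u$ of $W$ is then pure noise and is uncorrelated with the entries of other rows. Thus $\Gamma=0$. The case $\tilde q=q_0$ is symmetric. □

*Proof of Proposition* 3. By Theorem 1(a), proved next, $\hat\alpha$ and $\hat\beta$ are $O_p(n^{-1/6})$. The equation $\partial_\alpha f_n=0$ and (2) then give $\hat\alpha-\hat\beta=O_p(n^{-1/2})$. Also,

$$(\partial_\alpha+\partial_\beta)f=-2\sin\alpha\,\sin\beta\,\sin(\alpha+\beta).$$

At the origin, $(\partial_\alpha+\partial_\beta)(f_n-f)$ is twice the sample covariance $s_n$ of the entries $X_{11}$ and $X_{12}+X_{21}$. Adding the two stationary equations gives $4\hat\alpha^3=2s_n+o_p(n^{-1/2})$. These two variables are independent, with variances $2+\sigma^2$ and $2+2\sigma^2$. The central limit theorem completes the proof. □

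*Proof of Theorem* 1. Let

$$e_n(\theta)=\mathrm{tr}\{(S_n-\Sigma)(Q\otimes P-Q_0\otimes P_0)\},$$

so that $f_n(\theta)-f_n(\theta_0)=e_n(\theta)-\Delta(\theta)$. Then

$$c\|\hat\theta-\theta_0\|^\kappa\leqslant\Delta(\hat\theta)\leqslant e_n(\hat\theta)\leqslant C\|S_n-\Sigma\|\,\|\hat\theta-\theta_0\|,\tag{A2}$$

which gives the upper bound in (a).

Put $t=\delta r_n$, with $\delta>0$ to be chosen. By Proposition 1, for large $n$ there is a $\theta_t\in\Theta_0$ such that

$$\|\theta_t-\theta_0\|=t,\qquad\Delta(\theta_t)\leqslant Ct^\kappa=C\delta^{\kappa-1}tn^{-1/2}.\tag{A3}$$

The norms of $V_n=(Q_t\otimes P_t-Q_0\otimes P_0)/t$ are bounded above and away from zero, by constants not depending on $\delta$. Along any subsequence with $V_n\to V$, the variable $n^{1/2}e_n(\theta_t)/t$ has a centred normal limit with variance $2\,\mathrm{tr}\{(\Sigma V)^2\}\geqslant2\sigma^4\|V\|^2$. Hence there are $c_1,M>0$, not depending on $\delta$, for which the event

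$$\mathcal E_n=\{e_n(\theta_t)\geqslant2c_1tn^{-1/2},\ \|S_n-\Sigma\|\leqslant Mn^{-1/2}\}$$

has probability at least $1/3$ for large $n$. For small $\delta$, (A3) shows that on $\mathcal E_n$,

$$e_n(\hat\theta)\geqslant f_n(\hat\theta)-f_n(\theta_0)\geqslant c_1tn^{-1/2}.\tag{A4}$$

The last inequality in (A2) completes (a).

For (b), work on $\Theta_0$. For a pair $v=(v_A,v_B)$ of symmetric matrices, the covariance

$$T_v=T+(I\otimes v_A)/\tilde q+(v_B\otimes I)/\tilde p$$

is positive definite when $v$ is small, and gives the criterion $f_v(\theta)=f(\theta)+\langle v,\theta\rangle$. Condition 1 holds for almost every small $v$, because the two matrices in it change by nonzero multiples of $v_A$ and $v_B$, plus scalar matrices.

Quadratic growth for almost every $v$ is a known genericity property (Drusvyatskiy et al., 2016), and has a short proof here. By Alexandrov's theorem, the convex function $\psi(v)=\max_\theta f_v(\theta)$ has a second-order expansion at almost every $v$. At such a point, any maximizer $\theta_v$ is a subgradient and so equals the gradient. Thus

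$$\psi(v+w)\leqslant\psi(v)+\langle w,\theta_v\rangle+C_v\|w\|^2$$

for small $w$. Taking $w$ to be a small fixed multiple of $\theta-\theta_v$ gives $\psi(v)-f_v(\theta)\geqslant c_v\|\theta-\theta_v\|^2$. By Proposition 1, Condition 2 holds with exponent 2.

Let $\epsilon=\epsilon_0n^{-1/2}$. Choose $v$ outside these null sets with $\|v\|\leqslant\epsilon$ and $\langle v,\theta_t-\theta_0\rangle\geqslant3\epsilon t/4$. The Kullback–Leibler divergence between the two sample distributions is at most $Cn\epsilon^2$. Fix $\epsilon_0$ so that their total variation distance is at most $1/3$, and then choose $\delta$ so that $\Delta(\theta_t)\leqslant\epsilon t/4$. We obtain

$$\epsilon\|\theta_v-\theta_0\|\geqslant f_v(\theta_v)-f_v(\theta_0)\geqslant f_v(\theta_t)-f_v(\theta_0)\geqslant\epsilon t/2.$$

No estimate is at distance less than $t/4$ from both targets. The two error probabilities therefore sum to at least $2/3$, which proves (b).

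For (c), define $R_n^0$ as $R_n$ with $\theta_0$ in place of $\hat\theta$. The event $R_n^0>x$ is

$$\mathrm{tr}[S_n\{Q_0\otimes P_0-(\rho+x\sigma_\rho n^{-1/2})I\}]>0.$$

By the Wishart representation, the left side is proportional to a sum of $n-1$ independent and identically distributed Gaussian quadratic forms. Each has mean $-x\sigma_\rho n^{-1/2}\mathrm{tr}(\Sigma)$ and standard deviation $\sigma_\rho\mathrm{tr}(\Sigma)+O(n^{-1/2})$. The Berry–Esseen theorem gives

$$\mathrm{pr}(R_n^0>x)=\mathrm{pr}(Z>x)+O(n^{-1/2}),\tag{A5}$$

uniformly for bounded $x$. By (A2), $0\leqslant R_n-R_n^0=O_p(r_n)$, so $R_n$ has the stated limit.

By (A4), $R_n-R_n^0\geqslant cr_n$ on $\mathcal E_n$. Choose $L$ so that $\mathrm{pr}(|R_n^0|>L-1)\leqslant1/6$ for large $n$. Then

$$\int_{-L}^L\{\mathrm{pr}(R_n>x)-\mathrm{pr}(R_n^0>x)\}\,dx\geqslant cr_n/6.$$

If $\kappa>2$, then $n^{-1/2}=o(r_n)$, and (A5) completes the proof. □

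*Proof of Lemma* 1. Let $z_m=\max_{m'\geqslant m}|x_{m'}|$, with $z_{N+1}=0$. For $m=(u,i,j)$, a monomial of $\pi_m$ corresponds to a path of $\nu$ steps from $\nu i$ to $\nu j$. A step carrying $x_{ui'j'}$ has displacement $j'-i'$. The path whose displacements all equal $j-i$ contributes $x_m^\nu$. Every other path has a displacement greater than $j-i$, and so contains a variable numbered after $m$. Therefore

$$|\pi_m(x)-x_m^\nu|\leqslant Cz_1^{\nu-1}z_{m+1}.\tag{A6}$$

Let $\epsilon$ be the maximum in (a). On a bounded set, (A6) gives $z_m^\nu\leqslant C(z_{m+1}+\epsilon)$. Backward induction gives $z_m\leqslant C\epsilon^{1/\nu^{N+1-m}}$, which proves (a).

For (b), let $s_1=s$ and $s_{m+1}=4s_m^\nu$. This sequence decreases when $s$ is small. On the box defined by $x_1=s$ and $0\leqslant x_m\leqslant s_m$, (A6) gives

$$0\leqslant\pi_m(x)/\tau\leqslant2(s_m^\nu+Cs\,s_{m+1})\leqslant s_{m+1}$$

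for small $s$. The map $x\mapsto(s,\pi_1(x)/\tau,\ldots,\pi_{N-1}(x)/\tau)$ thus sends the box into itself, and Brouwer's theorem gives a fixed point. There, $\pi_N(x)=x_N^\nu\leqslant Cs^{\nu^N}$. □

*Proof of Lemma* 2. The substitution $P\mapsto I-P$ preserves bi-affinity, distances, scalar matrices and simplicity of the eigenvalues of gradients. In constructing the loss function we may therefore assume that $\tilde p=k_A$ and $\tilde q=k_B$.

Partition $\{1,\ldots,p_0\}$ into a core of size $d$, a set $J_1$ of size $k_A-k$, and a nonempty set $J_0$. Let $P_{\mathrm c}$ be the core block of $P$. For distinct weights $w_i\in[1,2]$, put

$$\eta(P)=\sum_{i\in J_1}w_i(1-P_{ii})+\sum_{i\in J_0}w_iP_{ii}.$$

Define $Q_{\mathrm c}$ and $\eta'(Q)$ similarly. Extend the zero $\theta^\circ_0$ of $g$ to $\theta_0=(P_0,Q_0)\in\Theta_0$, by adding an identity block on $J_1$ and a zero block on $J_0$, and likewise for $Q$.

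A projection satisfies $\sum_{j\neq i}P_{ij}^2=P_{ii}(1-P_{ii})$. Hence the squared entries of $P-P_0$ outside the core block sum to at most $3\eta$, and

$$\mathrm{tr}(P_{\mathrm c}-P_{\mathrm c}^2)\leqslant\eta,\qquad|\mathrm{tr}(P_{\mathrm c})-k|\leqslant\eta.$$

Rounding the eigenvalues of $P_{\mathrm c}$ to the nearer of 0 and 1 changes them by at most $2\eta$ in total. If $\eta<1/3$, the result has rank $k$. Thus there is a $P^\circ\in\mathcal G(k,d)$ with $\|P_{\mathrm c}-P^\circ\|\leqslant C\eta$; when $\eta\geqslant1/3$, any $P^\circ$ will do. Define $Q^\circ$ similarly and put $\theta^\circ=(P^\circ,Q^\circ)$. Then

$$\|\theta-\theta_0\|^2\leqslant2\|\theta^\circ-\theta_0^\circ\|^2+C(\eta+\eta').\tag{A7}$$

Let $F$ and $F'$ be traceless symmetric matrices, small enough that $|\mathrm{tr}(FP)|\leqslant1$ and $|\mathrm{tr}(F'Q)|\leqslant1$ on $\Theta_0$. Define the bi-affine function

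$$G(P,Q)=g(P_{\mathrm c},Q_{\mathrm c})+\eta(P)\{M+\mathrm{tr}(F'Q)\}+\eta'(Q)\{M+\mathrm{tr}(FP)\}.$$

Since $g$ is Lipschitz on bounded sets, a large $M$ gives $G\geqslant g(\theta^\circ)+\eta+\eta'$ on $\Theta_0$. By (A7) and $\kappa\geqslant2$, it follows that $G\geqslant c\|\theta-\theta_0\|^\kappa$. Also $G=g$ where $\eta=\eta'=0$. Thus $G$ has a unique zero and exponent exactly $\kappa$.

The gradient $\nabla_PG$ at $Q_0$ is block diagonal. Its core block is the corresponding gradient of $g$, and its other diagonal entries are $\pm w_i\{M+\mathrm{tr}(F'Q_0)\}$. If the core block has simple eigenvalues, then so does the whole matrix for large $M$, uniformly in $F'$. The same holds for $\nabla_QG$. Fix $M$ accordingly.

At $\bar Q=(\tilde q/q_0)I$, we have $\nabla_PG=K_0+\eta'(\bar Q)F$, where $K_0$ depends on neither $F$ nor $F'$, and $\eta'(\bar Q)>0$. Symmetric matrices with simple eigenvalues are dense, and adding a scalar matrix does not affect simplicity. We can therefore choose a small traceless $F$ that makes this gradient have simple eigenvalues. Choose $F'$ in the same way.

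Finally, use the factors $\mathrm{tr}(P)/\tilde p$ and $\mathrm{tr}(Q)/\tilde q$ to make $G$ bilinear. This gives a symmetric matrix $H$ such that $G=\mathrm{tr}\{H(Q\otimes P)\}$ whenever $\mathrm{tr}(P)=\tilde p$ and $\mathrm{tr}(Q)=\tilde q$. Take $T=\beta I-H$, with $\beta$ large enough that $T$ is positive definite. Then $f_U=\beta\tilde p\tilde q-G$ under these trace constraints, so Proposition 1 gives Condition 2 and the exponent.

For $\mathrm{tr}(Q)=\tilde q$, the matrix $E(UQU^{\mathrm T})$ differs from $-\nabla_PG$ by a scalar matrix. It is positive definite at $Q=\bar Q$ and at $Q=Q_0$. These two choices, and their counterparts for $P$, give Condition 1 and the assertion about the stationary eigenvalues. □

*Proof of Theorem* 2. Both parts use the following device. Let $\ell$ be an affine map from symmetric matrices to a Euclidean space, with Lipschitz constant $L$. Let $\Lambda$ be diagonal with entries at least $1+L^2$. The function

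$$g_\ell(P,Q)=\mathrm{tr}(\Lambda P)+\mathrm{tr}(\Lambda Q)-2\,\mathrm{tr}(\Lambda PQ)+\langle\ell(P),\ell(Q)\rangle$$

is bi-affine. On projections, its first three terms sum to $\mathrm{tr}\{\Lambda(P-Q)^2\}$. Polarizing the last term gives, for projections $P$ and $Q$,

$$g_\ell(P,Q)\geqslant\|P-Q\|^2+\tfrac12\|\ell(Q)\|^2,\qquad g_\ell(Q,Q)=\|\ell(Q)\|^2.\tag{A8}$$

(a) Take $\nu=2$, $k=2a-1=|\mathcal I_1|$ and $d=2k+2ah$. Stack the matrices $Y_{u1}(x)$ and $Y_{u2}(x)^{\mathrm T}$, $u=1,\ldots,h$, into a $2ah\times k$ matrix $Y(x)$. Each $\pi_m(x)$ is an entry of $Y(x)Y(x)^{\mathrm T}$.

Partition $P\in\mathcal G(k,d)$ into blocks $P_{[ij]}$ according to the sizes $k$, $2ah$ and $k$. Let $x_m(P)$ be the entry of $P_{[21]}$ in the position where $x_m$ occurs in $Y_{u1}$. Let $y_m(P)$ be the entry of $P_{[22]}$ in the position where $\pi_m$ occurs in $YY^{\mathrm T}$. Put $s(P)=1-\mathrm{tr}(P_{[11]})/k$. These are affine functions of $P$. Let $\ell(P)$ list the entries of

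$$P_{[11]}-(1-s)I,\qquad P_{[21]}-Y(x),\qquad x_1-s,\qquad y_m-x_{m+1}\quad(m=1,\ldots,N).$$

For $P_0=\mathrm{diag}(I_k,0)$, we have $\ell(P_0)=0$ and $\|P-P_0\|^2=2ks$. We claim that

$$\|\ell(P)\|\geqslant c\,s^{2^N}\qquad\{P\in\mathcal G(k,d)\}.\tag{A9}$$

Since $0\leqslant s\leqslant1$, we may assume that $\epsilon=\|\ell(P)\|\leqslant1/8$. Off-diagonal entries of a projection are at most $1/2$ in absolute value. Hence $s\leqslant x_1+\epsilon\leqslant5/8$, and the eigenvalues of $P_{[11]}$ are at least $1/4$. As $P$ has rank $k$,

$$P_{[22]}=P_{[21]}P_{[11]}^{-1}P_{[21]}^{\mathrm T}=Y(x)Y(x)^{\mathrm T}/(1-s)+O(\epsilon).$$

Thus $\pi_m(x)-(1-s)x_{m+1}=O(\epsilon)$ for every $m$. Lemma 1(a) and $s\leqslant|x_1|+\epsilon$ prove (A9).

To see that (A9) is sharp, let $s>0$ be small and take $x$ from Lemma 1(b) with $\tau=1-s$. Since $Y(x)=O(s)$, we can define

$$Z_s=\{s(1-s)I-Y(x)^{\mathrm T}Y(x)\}^{1/2},\qquad V=(1-s)^{-1/2}\begin{pmatrix}(1-s)I\\Y(x)\\Z_s\end{pmatrix}.$$

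Then $V^{\mathrm T}V=I$. The projection $P=VV^{\mathrm T}$ has

$$P_{[11]}=(1-s)I,\qquad P_{[21]}=Y(x),\qquad P_{[22]}=Y(x)Y(x)^{\mathrm T}/(1-s).$$

Every coordinate of $\ell(P)$ vanishes except $y_N=\pi_N(x)/(1-s)=O(s^{2^N})$.

By (A8), $g_\ell$ therefore has the unique zero $(P_0,P_0)$ and growth exponent $4\times2^N$. Both partial gradients at the zero equal $\Lambda(I-2P_0)$, whose eigenvalues are simple when the entries of $\Lambda$ are distinct. Since $d-k=2a(h+1)-1$, Lemma 2 proves (a).

(b) Take $h=1$, so that $N=a^2$, and write $Y_t=Y_{1t}$. Let $Y_+(x)$ be the $a\times a$ matrix with $x_{m+1}$ in the position where $Y_1\cdots Y_\nu$ has $\pi_m$.

Write $Q=bb^{\mathrm T}$ for a unit vector $b=(b_0,b',b_{N+1})$, with $b'=(b_1,\ldots,b_N)$. For $v_t\in\Re^{\mathcal I_t}$, let $\mathcal L(b)$ be the linear map that sends $(v_1,\ldots,v_\nu)$ to the list

$$b_0v_{t-1}-Y_t(b')v_t\quad(t=2,\ldots,\nu),\qquad Y_1(b')v_1-Y_+(b')v_\nu.$$

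This is the usual linearization of a matrix product. Its domain has dimension $n_0\leqslant a+\nu(\nu-1)a$. The matrix $M_2(Q)=\mathcal L(b)^{\mathrm T}\mathcal L(b)$ is linear in $Q$.

Suppose that $b_0\neq0$, and put $x=b'/b_0$. The first $\nu-1$ outputs vanish exactly on a subspace of dimension $a$, parameterized by $v_\nu$. On that subspace the last output is

$$b_0\{Y_1(x)\cdots Y_\nu(x)-Y_+(x)\}v_\nu.\tag{A10}$$

Choose the symmetric matrix $F_0$ so that $\ell(Q)=\mathrm{tr}(F_0Q)=b_0b_1+b_0^2-1$ for unit vectors $b$. Set

$$M_1(Q)=K(I-2Q)+\ell(Q)F_0,\qquad g(P,Q)=K+\mathrm{tr}[P\,\mathrm{diag}\{M_1(Q),M_2(Q)\}],$$

for $P\in\mathcal G(a+1,N+2+n_0)$ and $Q\in\mathcal G(1,N+2)$. This function is bi-affine.

For large $K$, uniformly in $Q$, the matrix $M_1$ has one negative eigenvalue, and its other eigenvalues exceed all those of $M_2$. Hence

$$\min_Pg(P,Q)=K+\lambda_{\min}(M_1)+\zeta(Q),$$

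where $\zeta$ is the sum of the $a$ smallest eigenvalues of $M_2$. Moreover, $K+\lambda_{\min}(M_1)$ is the minimum of $g_\ell(P',Q)$ over rank-one projections $P'$, with $\Lambda=KI$. By (A8),

$$\tfrac12\ell(Q)^2+\zeta(Q)\leqslant\min_Pg(P,Q)\leqslant\ell(Q)^2+\zeta(Q).$$

Thus $g\geqslant0$. At a zero of $g$ we have $\ell(Q)=0$, so $b_0\neq0$. We also have $\zeta(Q)=0$, so the matrix in (A10) vanishes. Lemma 1(a) gives $x=0$, and then $\ell(Q)=0$ gives $b_0^2=1$. At this point $Q_0$, the kernel of $M_2$ has dimension exactly $a$, so the minimizing $P$ is unique. Hence $g$ has exactly one zero.

Now take $x$ from Lemma 1(b) with $\tau=1$, and set

$$b=(1+s)^{-1/2}\big(1,\ x,\ (s-\|x\|^2)^{1/2}\big).$$

Then $\ell(Q)=0$ and $\|Q-Q_0\|^2=2s/(1+s)$, while (A10) gives $\zeta(Q)\leqslant Cs^{2\nu^N}$. The exponent of $g$ is therefore at least $4\nu^N$. The corank of $P$ is $N+1+n_0-a<a^2+\nu^2a$, and that of $Q$ is $a^2+1$. Lemma 2 proves (b). □

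*Proof of Theorem* 3. We use the following theorem of Gwoździewicz (1999). If a real polynomial $F$ of degree at most $e$ in $N$ variables has an isolated zero at $x_0$, then near $x_0$,

$$|F(x)|\geqslant c\|x-x_0\|^{(e-1)^N+1}.\tag{A11}$$

By Proposition 1 we may work on $\Theta_0$. Let $R$ be whichever of $P$ and $I-P$ has rank $k_A$, taking $P$ if both do. Rotate so that its value at $\theta_0$ is $R_0=\mathrm{diag}(I_{k_A},0)$. Near $R_0$, write $R=VV^{\mathrm T}$, where $V^{\mathrm T}V=I$ and the top square block of $V$ is symmetric and near $I$. That block is the square root of the leading block of $R$, so the correspondence is locally bi-Lipschitz. The matrix $V$ has $k_A(k_A+1)/2+k_Al_A\leqslant2D_A$ distinct entries. Represent $Q$ by $V'$ in the same way.

The loss $\Delta$ is a polynomial of degree at most 4 in $(V,V')$. By Condition 2, the polynomial

$$\Delta^2+\|V^{\mathrm T}V-I\|^2+\|V'^{\mathrm T}V'-I\|^2$$

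has an isolated zero at the point representing $\theta_0$. Its degree is at most 8. Restricting (A11) to the constraint set gives $2\kappa\leqslant7^{2(D_A+D_B)}+1$, which proves the first bound.

For the second bound we eliminate $P$. Let $\chi$ be the characteristic polynomial of $H(Q)=E(UQU^{\mathrm T})$. The $k_A$ eigenvalues of $H(Q_0)$ on the range of $R_0$ are separated from the others. Let $\varphi_0$ be the monic polynomial with these roots. For $Q$ near $Q_0$, the only monic divisor $\varphi$ of $\chi$ near $\varphi_0$ is the one whose roots continue this group of eigenvalues.

The profile loss $\Delta_B(Q)=\min_P\Delta(P,Q)$ is an affine function of $\mathrm{tr}\{H(Q)\}$ and of the sum of the roots of $\varphi$. It therefore equals a polynomial $\delta(V',\varphi)$ of degree at most 2 in $V'$ and the $k_A$ free coefficients of $\varphi$.

The coefficient of $z^{p_0-j}$ in $\chi$ has degree at most $2j$ in $V'$. The remainder of $z^{p_0-j}$ modulo $\varphi$ has degree at most $p_0-j$ in the coefficients of $\varphi$. Consequently,

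$$\delta(V',\varphi)^2+\|\chi\bmod\varphi\|^2+\|V'^{\mathrm T}V'-I\|^2$$

has degree at most $4p_0$ in at most $2D_B+k_A$ variables. It has an isolated zero at the point representing $(Q_0,\varphi_0)$. By (A11), $\Delta_B(Q)\geqslant c\|Q-Q_0\|^{\kappa_1}$ near $Q_0$, where $\kappa_1=(4p_0)^{2D_B+k_A}$.

Let $P(Q)$ be the maximizing projection for a given $Q$. Near $Q_0$, the eigenvalue gap gives

$$\Delta(P,Q)\geqslant\Delta_B(Q)+c\|P-P(Q)\|^2,\qquad\|P(Q)-P_0\|\leqslant C\|Q-Q_0\|.$$

Thus $\kappa\leqslant\kappa_1$. The third bound follows by symmetry. □

*Proof of Corollary* 1. The upper bound follows from Theorem 3, because $k_A,k_B\leqslant d/2\leqslant D_-$.

For the lower bound, let $k=\min(k_A,k_B)$ and $l=\min(l_A,l_B)$, so that $l\geqslant d/2\geqslant\max(k,4)$. Take $a=\max(1,\lfloor k/4\rfloor)$ and $h=\lfloor l/(2a)\rfloor-1$. Then $2a-1\leqslant k$, $a\geqslant k/7$ and $l\geqslant4a$. The last inequality gives $h\geqslant\max\{1,l/(6a)\}$. Theorem 2(a) applies, and

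$$ha^2\geqslant kl/42\geqslant D_-/84.$$

For the final assertion, take $a=\lfloor d^{1/2}/2\rfloor\geqslant4$ and $\nu=\lfloor a^{1/2}\rfloor$. Then $k_A\geqslant a+1$, $l_A\geqslant d/2\geqslant a^2+\nu^2a$ and $l_B=d-1\geqslant a^2+2$. Theorem 2(b) gives $\log\kappa^*\geqslant a^2\log\nu$, which is at least an absolute positive multiple of $d\log d$. □
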